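# Network 1-median location with interval weights and lengths: universal regions of optimality one vertex beyond a tree

Claude

*Autonomous unpublished manuscript*

Demir, Tansel and Scheuenstuhl analyzed the 1-median problem on a tree with interval weights through its regions of optimality. Their results remain valid on trees when the edge lengths are intervals too. We show that, with both kinds of intervals, one additional vertex makes the regions as complicated as they can be. On networks that become a tree when one vertex is deleted, and with arbitrarily narrow intervals, a region of optimality can be homeomorphic to any finite simplicial complex. On these networks, recognizing a weak vertex is $\exists\mathbb R$-complete and verifying a unionwise permanent solution is $\forall\mathbb R$-complete. It is even $\exists\mathbb R$-hard to tell whether the smallest such solution has at most $n^\varepsilon$ or at least $n-n^\varepsilon$ points. Finally, if $k$ vertices of any network are not unionwise permanent, a scenario whose length is $2^{O(k)}$ times a polynomial in the input length shows it. The exponential dependence on $k$ is necessary.

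## 1. Introduction

We study how far the parameter space approach to 1-median location can be carried beyond trees. Let $G=(V,E)$ be a connected network with $n$ vertices, weights $w_v\ge0$ and edge lengths $\ell_e>0$. The deterministic problem is

$$\min_{x\in G} f(x),\qquad f(x)=\sum_{v\in V}w_v\,d(x,v), \tag{1}$$

where $d$ is the shortest path distance. Some vertex is always optimal (Hakimi, 1964).

Demir *et al.* (2005) took $G$ to be a tree and replaced each weight by an interval. They assigned to every point the set of data for which it is optimal, and showed that these sets are simple to describe by linear inequalities. They then gave fast algorithms for three objects: the points that are sometimes optimal, the points that are always optimal, and the smallest set that always contains an optimum. They stress that these objects do not depend on the edge lengths, so their theory also covers trees with interval lengths. They close by suggesting an extension to a single facility on networks with cycles.

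Related work falls into three groups. The first concerns minimax regret. That problem is polynomial on trees with interval weights and lengths (Chen and Lin, 1998) and on general networks with interval weights (Averbakh and Berman, 2000). It is strongly NP-hard on general networks with interval lengths (Averbakh, 2003).

The second group concerns inverse location, where data are changed within bounds to make given vertices optimal. With variable weights, the inverse 1-median problem is a linear program (Burkard *et al.*, 2004). With variable lengths, the inverse $p$-median problem is strongly NP-hard in general and weakly NP-hard on series-parallel networks (Baroughi Bonab *et al.*, 2011). The third group concerns interval linear programming, where it is NP-hard to test whether a solution is optimal for some data (Rada *et al.*, 2019).

These are the closest lower bounds that we know. They leave open the possibility that a vertex which can be optimal is always optimal for some simply described data. We rule this out. Our lower bounds use the class $\exists\mathbb R$ of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. The complementary problems form $\forall\mathbb R$. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (Canny, 1988), and the first inclusion is generally believed to be strict.

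Let weights and lengths both be intervals. For a tree plus one vertex, with arbitrarily narrow intervals, we prove the following.

1. Regions of optimality realize every finite simplicial complex up to homeomorphism (Theorem 1 and Corollary 1).
2. Deciding whether a vertex is ever optimal is $\exists\mathbb R$-complete (Theorem 2).
3. Deciding whether a set of vertices always contains an optimum is $\forall\mathbb R$-complete. Approximating the size of the smallest such set within $n^{1-\varepsilon}$ is $\exists\mathbb R$-hard (Theorem 4 and Corollary 3).
4. Data for which none of $k$ given vertices is optimal may need $2^{\Omega(k)}$ bits (Theorem 5). This matches an upper bound that we prove for all networks (Theorem 3).

Statements of the first kind go back to the universality theorem of Mnëv (1988) for point configurations.

Section 2 gives the definitions. Section 3 explains why cycles and both kinds of uncertainty are needed. Section 4 contains the construction and treats the three solution concepts in turn. Section 5 concludes.

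## 2. Regions of optimality and optimality criteria

Every weight and every length lies in a given closed interval with rational endpoints, possibly a single point. Weights are non-negative and lengths are positive. The product of the intervals is the *uncertainty set* $H$, and its elements $(w,\ell)$ are *scenarios*. An interior point of an edge is specified by its relative position on that edge. Volumes are measured in the affine hull of $H$.

The *region of optimality* $H_x$ is the set of scenarios in which $x$ solves Equation (1). We use the criteria of Demir *et al.* (2005).

1. A point $x$ is *weak* if $H_x\ne\emptyset$.
2. A point $x$ is *permanent* if $H_x=H$.
3. A set $U$ is *unionwise permanent* if $\bigcup_{x\in U}H_x=H$.

Call a vertex *indispensable* if it is the only optimal vertex in some scenario. Since $f$ is concave along each edge, it is then the only optimal point. Hence it belongs to every unionwise permanent solution. By continuity, its region has positive volume.

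An *apex network* is one that becomes a tree when a suitable vertex is deleted. It has treewidth at most two, so it is planar. Throughout, we fix an arbitrary rational $\delta\in(0,1/4]$. An instance is *narrow* if each of its intervals lies in $[(1-\delta)a,(1+\delta)a]$ for some $a\ge0$.

**Example 1.** Take a triangle with weights $w_1=9$, $w_2=8$, $w_3\in[1,4]$ and lengths $\ell_{12}=\ell_{13}=3$, $\ell_{23}=t\in[1,3]$. Then

$$f(v_1)=24+3w_3,\qquad f(v_2)=27+tw_3,\qquad f(v_3)=27+8t.$$

Thus $v_1$ is optimal exactly when $(3-t)w_3\le3$. Its region contains $(w_3,t)=(3/2,1)$ and $(3,2)$, but not their midpoint.

The region fails to be convex because a weight multiplies a length. In Section 4 we create many such products and impose arbitrary linear equations among them.

## 3. Comparison to trees and to partial uncertainty

The observations in this section are routine, but they mark the limits of the lower bounds.

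On a tree, a point is optimal exactly when no component left by its deletion carries more than half of the weight (Goldman, 1971; Demir *et al.*, 2005, Lemma 1). Each region is therefore a polytope of weights times the whole box of lengths.

On any network with fixed lengths, $f(v)$ is linear in $w$, so one linear program tests whether $v$ is weak. A vertex set $U$ fails to be unionwise permanent exactly when, for some vertex $v$,

$$\max_{(w,\ell)\in H}\ \min_{u\in U}\,\bigl(f(u)-f(v)\bigr)>0. \tag{2}$$

With fixed lengths this is again a linear program.

When lengths vary, choose for each vertex a spanning tree rooted there. The admissible length vectors for which all of these are shortest path trees form a polytope, which we call a *cell*. A cell is defined by the bounds and by inequalities stating that no edge shortens a tree path. The cells cover the box of lengths, and on each cell all distances between vertices are linear in $\ell$. If the weights are fixed, one can guess a cell and solve a linear program. Recognizing a weak vertex is then in NP, and verifying a unionwise permanent set is in coNP.

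Even with both kinds of uncertainty, the maximum regret of a vertex is the maximum of one bilinear function over the product of the weight box and some cell. It is attained at a pair of extreme points, which have polynomial encoding length. The phenomena below arise because a region of optimality involves many comparisons at once.

## 4. Analysis

### 4.1. *Characterization of regions of optimality*

We first reduce the design of an apex network to the design of a labeled tree. A *plan* consists of the following data.

- A rooted tree $S$ with positive rational nominal lengths. Certain edges $e_1,\dots,e_m$ of nominal length 1 are *elastic*: the actual length of $e_k$ is $1+t_k$, with $t_k\in[-\delta,\delta]$.
- A non-empty set $I$ of *clients*. Client $i$ has weight $1+\xi_i$, where $\xi_i$ ranges over a given subinterval of $[-\delta,\delta]$.
- A set $J$ of $N\ge3$ *sites*. Site $j$ has a *surcharge* $\chi_j$, which either equals 0 or ranges over $[0,\delta]$.
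- For each $u\in I\cup J$, a rational *label* $\gamma_u$ and a vertex of $S$ called its *foot*.

Let $h_u$ be the nominal depth of the foot of $u$, and let $h_u+\tau_u$ be its actual depth. Let $h(i,j)$ be the actual length of the common part of the paths from the root to the feet of $i$ and $j$. Let $D_j$ be the sum, over all sites $j'$, of the actual distance in $S$ between the feet of $j$ and $j'$. Put $\Delta=\sum_i\xi_i$, $M=12N|I|$ and

$$\Gamma_{ij}=\max\{2h(i,j),\ \gamma_i+\tau_i+\gamma_j+\tau_j-\chi_j\}.$$

A superscript 0 denotes the value at $t=0$, $\chi=0$. Define the constants

$$s_j=-\frac{MD_j^0+(N-1)M(h_j-\gamma_j)+|I|h_j-\sum_i\Gamma^0_{ij}}{(2N-3)M+|I|} \tag{3}$$

and the functions

$$F_j=(s_j+h_j)\Delta+(|I|+\Delta)\tau_j+M(D_j-D_j^0)+(N-1)M\chi_j-\sum_i\bigl[(1+\xi_i)\Gamma_{ij}-\Gamma^0_{ij}\bigr]. \tag{4}$$

**Lemma 1.** *From a plan one can construct, in polynomial time, a narrow apex network whose scenarios correspond affinely to the admissible triples $(\xi,t,\chi)$. Its vertices are those of $S$, the clients, the sites and one further vertex. In every scenario all optimal vertices are sites, and $f(j)-f(j')=F_j-F_{j'}$ for all sites $j,j'$.*

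**Proof.** Let $B$ be the sum of 1, the total nominal length of $S$, all $|\gamma_u|$ and all $|s_j|$. Put $L=100NB$. Add a vertex $z$. Join each client and each site to its foot by a *leg* and to $z$ by a *spoke*, as follows.

| Vertex | Weight | Leg | Spoke |
|---|---|---|---|
| site $j$ | $M$ | $L+s_j$ | $2NL+s_j+h_j-\gamma_j+\chi_j$ |
| client $i$ | $1+\xi_i$ | $2NL$ | $L+h_i-\gamma_i$ |

Give $z$ the weight $(N-1)M$ and the vertices of $S$ weight zero. Deleting $z$ leaves a tree, and the instance is narrow.

Define *ideal* lengths by giving the edges of $S$ length zero and keeping only the term $L$ or $2NL$ in each leg and spoke. A simple path uses at most two spokes and four legs, so its actual and ideal lengths differ by at most $8B$. Ideal lengths are multiples of $L>16B$. Hence every shortest path is also shortest for the ideal lengths.

It follows that the shortest path between two sites runs through $S$, and that the shortest path from a site to $z$ is its spoke. A client reaches a site either through $S$ or along their two spokes. Taking the shorter of these routes gives

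$$d(i,j)=(2N+1)L+s_j+h_i+\tau_i+h_j+\tau_j-\Gamma_{ij}.$$

Under the ideal lengths, the sites and $z$ together contribute the following multiples of $ML$ to $f$.

| At a site | At a vertex of $S$ | At $z$ | At a client |
|---|---|---|---|
| $2N^2-2$ | $2N^2-1$ | $2N^2$ | $2N^2+2N-1$ |

At a site, the clients add at most $2|I|(2N+1)L\le ML/2$. The total weight is at most $2NM$, so passing to actual lengths changes each value of $f$ by at most $16NMB<ML/4$. Thus every site is strictly better than every vertex that is not a site.

Finally, summing the weighted distances shows that $f(j)$ equals a quantity independent of $j$ plus

$$[(2N-3)M+|I|+\Delta]s_j+MD_j+(N-1)M(h_j-\gamma_j+\chi_j)+(|I|+\Delta)(h_j+\tau_j)-\sum_i(1+\xi_i)\Gamma_{ij}.$$

By Equation (3), this expression is $F_j$. ■

A *product system* $\Phi$ has finitely many variables $x_v$, each restricted to a closed bounded interval with rational endpoints. Its constraints are homogeneous linear equations with rational coefficients and $m$ *product equations*

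$$x_{a(k)}x_{b(k)}=x_{c(k)},\qquad k=1,\dots,m.$$

We write $a,b,c$ when $k$ is understood. Constants are expressed by variables with one-point ranges. Let $Z(\Phi)$ be the solution set, and let $|\Phi|$ be the total number of variables, equations and nonzero coefficients.

We now turn $\Phi$ into a plan with a special site $q$. Optimality of $q$ only gives inequalities. We arrange them in three families, each of which has a positive combination equal to zero once the earlier families are tight. This forces equality throughout. The first family fixes the total weight, the second imposes linear equations, and the third imposes products.

The construction also takes a distinguished variable $x_*$, an integer $\mu\ge0$ and a rational $\eta\in(0,1]$. These matter only in Section 4.4. We work with scaled variables $y_v=\rho x_v$. The positive constants $\rho,C,A_1,\dots,A_{2m}$ are fixed in Step 6. A *term* is a nonzero coefficient times a variable. Linear forms are kept as lists of terms, and like terms are never merged. We write $(\cdot)_+$ for the positive part.

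**Construction Plan**

*Step 1 (ports).* For $k=1,\dots,m$ define

$$\begin{aligned}P_{2k-1}&=-y_b,& Q_{2k-1}&=A_{2k-1}y_a-\tfrac{C+2}{2}y_b,\\ P_{2k}&=-(1+A_{2k})y_b,& Q_{2k}&=A_{2k}(y_a+\rho y_c)-\tfrac{C+2}{2}y_b.\end{aligned}$$

Let $P_{2m+1}=0$ and $Q_{2m+1}=-\sum_k(y_{a(k)}+\rho y_{c(k)}/2)$. Put $\theta_r=C+5r$. Create the following clients, called *ports*. Each has a *target*, which is the value its deviation $\xi_i$ is meant to take.

| Group | Labels | Targets, in the same order |
|---|---|---|
| quadruple $r$, for $1\le r\le2m+1$ | $2-\theta_r,\ 1-\theta_r,\ -1-\theta_r,\ -2-\theta_r$ | $Q_r-P_r,\ 2P_r-Q_r,\ -2P_r-Q_r,\ Q_r+P_r$ |
| *carrier* $k$ and its partner, for $1\le k\le m$ | both $1-\theta_{2m+1}$ | $y_b/2,\ -y_b/2$ |
| port $i_0$ and its partner | both $0$ | $-y_*,\ y_*$ |

*Step 2 (rows).* Form one *row* of terms for each linear equation of $\Phi$, written in the variables $y$. For each port, form a row consisting of the terms of its target multiplied by $-C$. Add a *ground row* that contains the negative of every term so far, together with the terms $y_v,y_v,-2y_v$ for every $v$. Each variable now has at least three terms, and their coefficients sum to zero.

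While some variable $y$ has more than three terms, choose two of them, $\alpha y$ and $\alpha'y$, with $\alpha\alpha'>0$. In these two terms replace $y$ by a new *copy* $y'$, and add a row with the terms $(\alpha+\alpha')y$ and $-(\alpha+\alpha')y'$. At the end there are $\nu$ variables, each with exactly three terms whose coefficients sum to zero. Put $K=2\nu$.

*Step 3 (term clients).* Let

$$\psi(\gamma)=C-\sum_{\kappa=0}^{K-1}(\gamma-\kappa)_+ .$$

Create one client for each term. Suppose that the $p$th variable has coefficients $\alpha,\alpha',-(\alpha+\alpha')$, where $\alpha\alpha'>0$. Give the corresponding clients the labels $2p-1$, $2p$ and $2p-1+\varphi$, where

$$\varphi=\frac{\alpha'/\psi(2p)}{\alpha/\psi(2p-1)+\alpha'/\psi(2p)}\in(0,1).$$

Each client, whether a port or a term client, now belongs to exactly one row.

*Step 4 (tree).* For each row, attach to the root a path of length $C/2$, called its *spine*. The foot of client $i$ is a vertex at depth $\psi(\gamma_i)/2$ on the spine of its row. Carriers are the only exception. The elastic edge $e_k$ is appended to the end of the spine of carrier $k$, and the foot of that carrier is the lower end of $e_k$.

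*Step 5 (sites).* Create the following sites. Only the probes have variable surcharges.

| Site | Foot | Label |
|---|---|---|
| $q^-,\ q,\ q^+$ | root | $-K-2,\ -K-1,\ -K$ |
| one *row site* for each row | end of its spine | $-K$ |
| *hinge site* $\kappa$, for $0\le\kappa<K$ | root | $-\kappa$ |
| *readers* $r=2k-1$ and $r=2k$ | lower end of $e_k$ | $\theta_r$ |
| reader $r=2m+1$ | root | $\theta_r$ |
| $\mu$ *probes* | depth $\eta$ on the spine of $i_0$ | $-K-1$ |

*Step 6 (constants).* The numbers $\nu$, $|I|$, $N$ and $M$ depend only on counts of terms, rows, ports and probes, and not on the values of the coefficients. We may therefore set

$$C=K(K+1),\qquad A_r=M(N-4)+|I|-3\nu-4r-2>0\quad(1\le r\le2m).$$

Then $\psi=C$ on $(-\infty,0]$, and $3\le C/2\le\psi<C$ on $(0,K]$.

Let $\Omega$ be the sum of the absolute values of all coefficients before the splitting in Step 2, evaluated at $\rho=1$. Let $X\ge1$ bound all $|x_v|$ on their ranges. Set $\rho=\delta/(\Omega X)$.

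*Step 7 (intervals).* For each original variable $v$, choose the client $i$ of one of its terms $\alpha_vy_v$. Regard $x_v$ as the following linear function of $\xi$:

$$x_v=\frac{\psi(\gamma_i)\,\xi_i}{\rho\alpha_v}. \tag{5}$$

Give this $\xi_i$ the interval that corresponds to the range of $x_v$. Give every other $\xi_i$ the interval $[-\delta,\delta]$.

All coefficients have absolute value at most $\Omega$, also after splitting. So when $x$ is within its ranges, every term and every target has absolute value at most $\delta$. In particular, the intervals of Step 7 lie in $[-\delta,\delta]$.

Lemma 1 turns this plan into a network with $\mu+O(|\Phi|)$ vertices. The construction takes time polynomial in $\mu$ and in the encoding lengths of $\Phi$ and $\eta$. The use of copies in Step 2 is a standard device, in the spirit of the reductions from linear programs to flow problems of Itai (1978).

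For a row site or hinge site $j$, the numbers $\Gamma_{ij}$ are constant. For a row site, $\Gamma_{ij}=\psi(\gamma_i)$ if $i$ belongs to the row, and $\Gamma_{ij}=0$ otherwise. For hinge site $\kappa$, we have $\Gamma_{ij}=(\gamma_i-\kappa)_+$. Put $R_j=\sum_i\Gamma_{ij}\xi_i$ for these sites. The definition of $\psi$ gives

$$\sum_jR_j=C\Delta. \tag{6}$$

Call a vector $\xi\in\mathbb R^I$ *balanced* if all $R_j$ vanish. A balanced vector has $\Delta=0$.

**Lemma 2.** *Let $\xi\in\mathbb R^I$. Define $x$ by Equation (5), put $y=\rho x$, and give each copy the value of its original. Then $\xi$ is balanced if and only if:*

*i) $x$ satisfies the linear equations of $\Phi$;*

*ii) for each term client, $\psi(\gamma_i)\xi_i$ equals the value of its term;*

*iii) for each port, $\xi_i$ equals its target.*

*In that case $\sum\xi_i=\sum\gamma_i\xi_i=0$ over the three clients of any variable, and over any group of Step 1.*

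**Proof.** On $(-\infty,K]$, the functions $(\gamma-\kappa)_+$ with $0\le\kappa<K$ span the same space as the functions $(1-|\gamma-\kappa|)_+$ with $1\le\kappa\le K$. Let $\xi,\xi',\xi''$ be the deviations of the three clients of the $p$th variable. The hinge equations are therefore equivalent to

$$\xi+(1-\varphi)\xi''=0,\qquad \xi'+\varphi\xi''=0\qquad(p=1,\dots,\nu). \tag{7}$$

Write $\psi_1=\psi(2p-1)$ and $\psi_2=\psi(2p)$. The solutions of Equation (7) are the multiples of

$$(\alpha/\psi_1,\ \ \alpha'/\psi_2,\ \ -\alpha/\psi_1-\alpha'/\psi_2).$$

Since $\psi$ is affine on $[2p-1,2p]$,

$$\psi(2p-1+\varphi)=(1-\varphi)\psi_1+\varphi\psi_2=\frac{\alpha+\alpha'}{\alpha/\psi_1+\alpha'/\psi_2}.$$

Hence the hinge equations hold exactly when the $\nu$ variables can be given values for which $\psi(\gamma_i)\xi_i$ is the value of the term of $i$, for every term client $i$.

Given this, the rows added by splitting say that copies equal their originals. The rows of $\Phi$ then give i), and the rows of the ports give iii). The ground row follows from the others because the targets sum to zero. The last assertion follows from Equation (7) and from the table in Step 1. ■

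We next compare each site with $q$. Let $\omega_k$ be the deviation of carrier $k$, and define

$$I_r=\{i:\gamma_i+\theta_r>0\},\qquad \hat P_r=\sum_{i\in I_r}\xi_i,\qquad \hat Q_r=\sum_{i\in I_r}(\gamma_i+\theta_r)\xi_i,$$

$$E_k=t_k-y_a,\qquad E'_k=t_k(1+y_b)-y_a-\rho y_c.$$

Note that

$$\rho^2(x_ax_b-x_c)=E'_k-(1+y_b)E_k. \tag{8}$$

Put $\lambda_j=s_j+h_j-s_q$ and $\lambda=(N-1)M/((2N-3)M+|I|)>0$.

**Lemma 3.** *In every scenario, for row and hinge sites $j$ and for readers $r$,*

$$f(q^\pm)-f(q)=\pm\lambda\Delta, \tag{9a}$$

$$f(j)-f(q)=\lambda_j\Delta-R_j, \tag{9b}$$

$$f(r)-f(q)=(\lambda_r+t_k)\Delta+t_k(A_r-\hat P_r-2\omega_k)-\hat Q_r-(C+2)\omega_k\quad(r=2k-1,\,2k), \tag{9c}$$

$$f(r)-f(q)=\lambda_r\Delta-\hat Q_r-\sum_kt_k(1+\omega_k)\quad(r=2m+1). \tag{9d}$$

*If $\xi$ is balanced, then $\hat P_r=P_r$, $\hat Q_r=Q_r$ and $\omega_k=y_b/2$. The differences for readers $2k-1$, $2k$ and $2m+1$ are then, respectively,*

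$$A_{2k-1}E_k,\qquad A_{2k}E'_k,\qquad -\tfrac12\sum_k(E_k+E'_k). \tag{10}$$

**Proof.** We evaluate Equation (4). Exactly two sites lie below each elastic edge. Thus $D_j-D_j^0=2\sum_kt_k$ for a site below no elastic edge. For a site below $e_k$, this quantity is larger by $(N-4)t_k$.

For $q$ and $q^\pm$ all $\Gamma_{ij}$ vanish, and Equation (3) gives $s_{q^\pm}-s_q=\pm\lambda$. This proves (9a). Equation (9b) follows because the numbers $\Gamma_{ij}$ of a row or hinge site are constant.

Let $r\in\{2k-1,2k\}$, so that $\tau_r=t_k$. There are three kinds of clients.

- For a term client, $\gamma_i+\theta_r+t_k>C\ge2h(i,r)$. Hence $\Gamma_{ir}=\gamma_i+\theta_r+t_k$.
- For carrier $k$, we have $\Gamma_{ir}=2h(i,r)=C+2+2t_k$.
- For any other port, $h(i,r)=0$, the number $\gamma_i+\theta_r$ is a nonzero integer, and $|\tau_i+t_k|\le1/2$. No carrier lies in $I_r$. Hence $\Gamma_{ir}=\gamma_i+\theta_r+t_k$ if $i\in I_r$, and $\Gamma_{ir}=0$ otherwise.

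The last sum in Equation (4) is therefore

$$(|I_r|+2)t_k+t_k\hat P_r+\hat Q_r+(C+2)\omega_k+2t_k\omega_k .$$

Since $|I_r|=3\nu+4r$, this gives (9c).

For $r=2m+1$, we have $\Gamma_{ir}=\gamma_i+\theta_r+\tau_i$ on $I_r$, and $\Gamma_{ir}=0$ elsewhere. This set $I_r$ contains all carriers, which gives (9d).

Now let $\xi$ be balanced. Each $I_r$ consists of whole triples of term clients, whole groups of ports, and the first two ports of quadruple $r$. By Lemma 2, only those two ports contribute to $\hat P_r$ and $\hat Q_r$. They give

$$\hat P_r=(Q_r-P_r)+(2P_r-Q_r)=P_r,\qquad \hat Q_r=2(Q_r-P_r)+(2P_r-Q_r)=Q_r.$$

Substituting the forms of Step 1 into (9c) and (9d) yields (10). ■

**Theorem 1.** *For every product system $\Phi$ one can construct, in polynomial time, a narrow apex network with $O(|\Phi|)$ vertices and a vertex $q$ such that $H_q$ is the image of $Z(\Phi)$ under an injective rational affine map.*

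**Proof.** Use the construction with $\mu=0$. Suppose that $q$ is optimal. By (9a), $\Delta=0$. By (9b), all $R_j\le0$, so Equation (6) forces all $R_j=0$. Thus $\xi$ is balanced.

By (10), all $E_k$ and $E'_k$ are non-negative and their sum is non-positive. They therefore vanish. Lemma 2 and Equation (8) show that $x\in Z(\Phi)$. Moreover, $x$ determines the scenario: Lemma 2 gives $\xi$ as a linear function of $x$, and $t_k=\rho x_{a(k)}$.

Conversely, let $x\in Z(\Phi)$, and define $\xi$ and $t$ by these formulas. They lie in their intervals by the choice of $\rho$. All differences in Lemma 3 vanish, so $q$ is optimal by Lemma 1. Equation (5) recovers $x$, which proves injectivity. ■

**Corollary 1.** *Up to homeomorphism, the regions of optimality of vertices in narrow apex networks are exactly the finite simplicial complexes.*

**Proof.** Every region is compact and semialgebraic, so it has a finite triangulation (Bochnak *et al.*, 1998, Theorem 9.2.1).

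Conversely, a complex on the vertex set $\{1,\dots,p\}$ is the set of $x\in[0,1]^p$ with $\sum_vx_v=1$ and $\prod_{v\in Y}x_v=0$ for every non-face $Y$. Introduce variables for the constants and the partial products. The result is a product system whose solution set is homeomorphic to the complex. ■

In particular, general networks produce no topological type that is absent from apex networks.

### 4.2. *Weak solutions*

We use the following result of Abrahamsen *et al.* (2018, Theorem 7 of the arXiv version).

**Fact A.** *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

Such a system becomes a product system when a variable with range $[1,1]$ is added.

**Theorem 2.** *With interval weights and lengths, deciding whether a given vertex is weak is $\exists\mathbb R$-complete. This remains true on narrow apex networks.*

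**Proof.** Hardness follows from Fact A and Theorem 1.

For membership, introduce real variables for the weights, lengths and distances. Since lengths are positive, the distances are the unique solution of $d(u,u)=0$ and

$$d(u,v)=\min_{v'v\in E}\{d(u,v')+\ell_{v'v}\}\qquad(v\ne u).$$

These conditions, the interval bounds and the inequalities $f(q)\le f(v)$ form a quantifier-free formula of polynomial size. ■

**Example 2.** Apply Theorem 1 to $x_1x_1=x_2$ with $x_1\in[1,2]$ and $x_2\in[2,2]$. The region $H_q$ is a single scenario, and one of its weights is irrational. Thus $q$ is weak, although it is optimal for no rational data. The system $x_vx_v=x_v$, $x_v\in[0,1]$, $v=1,\dots,p$, gives a network with $O(p)$ vertices in which $H_q$ has $2^p$ components.

### 4.3. *Permanent solutions*

The hardness of Theorem 2 does not extend to permanent solutions, or to sets of bounded size, unless $\mathrm{NP}=\exists\mathbb R$. To show this we use Theorem 1 of Jeronimo *et al.* (2013).

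**Fact B.** *Let a subset of $\mathbb R^p$, $p\ge2$, be defined by $s$ polynomial equations and non-strict inequalities, and let $g$ be a further polynomial. Suppose that all these polynomials have degree at most an even number $d$ and integer coefficients of absolute value at most $A$. If the minimum of $g$ on a compact connected component of the set is nonzero, then its absolute value is at least*

$$\bigl(2^{4-p/2}\max\{A,\,2p+2s\}\,d^p\bigr)^{-p2^pd^p}.$$

**Theorem 3.** *Consider any network with interval weights and lengths, of encoding length $\beta$. If a set $U$ of $k\ge1$ vertices is not unionwise permanent, then there is a rational scenario of encoding length $2^{O(k)}\beta^{O(1)}$ in which no vertex of $U$ is optimal.*

**Proof.** Choose a vertex $v$ that satisfies (2). Let $\sigma^*>0$ be the maximum in (2), attained at $(w^*,\ell^*)$, and take a cell containing $\ell^*$. On the product of the weight box and this cell, each difference $f(u)-f(v)$ is a bilinear function $g_u(w,\ell)$.

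Maximize $\sigma$ over $w$ in the box, subject to $\sigma\le g_u(w,\ell^*)$ for $u\in U$. This linear program has value $\sigma^*$. It adds one variable and $k$ constraints to those of the box. Hence, at an optimal extreme point, $w$ lies in a face of the box of dimension at most $k-1$. Fix this $w$ and repeat the argument with $\ell$ ranging over the cell.

By Carathéodory's theorem, $\sigma^*$ is therefore attained at a point

$$w=\sum_{i=1}^k\alpha_iw^i,\qquad \ell=\sum_{i=1}^k\alpha'_i\ell^i.$$

Here $\alpha$ and $\alpha'$ are probability vectors, the $w^i$ are extreme points of the box, and the $\ell^i$ are extreme points of the cell. These extreme points have encoding length $\beta^{O(1)}$.

Consider all triples $(\alpha,\alpha',\sigma)$ in which $\alpha,\alpha'$ are probability vectors and

$$0\le\sigma\le g_u\Bigl(\sum_i\alpha_iw^i,\ \sum_i\alpha'_i\ell^i\Bigr)\qquad(u\in U).$$

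They form a compact subset of $\mathbb R^{2k+1}$, defined by $O(k)$ constraints of degree at most two. The maximum of $\sigma$ on this set is $\sigma^*$. Clear denominators and apply Fact B to $-\sigma$ on a component containing a maximizer. This gives

$$\sigma^*\ge2^{-2^{O(k)}\beta^{O(1)}}.$$

Each $f(u)-f(v)$ is Lipschitz on $H$ with constant $2^{\beta^{O(1)}}$. We may thus round the maximizing scenario within $H$ to $2^{O(k)}\beta^{O(1)}$ bits while keeping all $k$ differences positive. ■

**Corollary 2.** *On all networks, deciding whether a vertex is permanent is in coNP. For each fixed $k$, so is deciding whether $k$ given vertices are unionwise permanent.*

### 4.4. *Unionwise permanent solutions*

Theorem 2 does not yet give a lower bound for unionwise permanent solutions. Whenever $q$ is optimal it ties with other sites, so it can be left out. We use the probes to create indispensable vertices.

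A probe gains over $q$ an amount proportional to $x_*$. This gain also allows the equations of $\Phi$ to be violated slightly, so we first bound the violation.

The row of $i_0$ has exactly one term. Let $i_1$ be its client, and put $c^*=C/\psi(\gamma_{i_1})-1\in(0,1]$. By Lemma 2, every balanced vector satisfies

$$\xi_{i_0}+\xi_{i_1}=c^*\rho x_*. \tag{11}$$

For a probe $j$, we have $\Gamma_{ij}=2\eta$ if $i\in\{i_0,i_1\}$, and $\Gamma_{ij}=0$ otherwise. Equation (4) gives

$$f(q)-f(j)=2\eta(\xi_{i_0}+\xi_{i_1})-\lambda_j\Delta-(N-1)M\chi_j. \tag{12}$$

The numerators in Equation (3) for $j$ and $q$ differ by at most $\eta[(2N-1)M+|I|+4]$. This is at most $2\eta$ times the denominator, so $|\lambda_j|\le3\eta$.

**Lemma 4.** *One can compute in polynomial time a rational $\Lambda\ge1$, independent of $\eta$, with the following property. Suppose that $\sigma\ge0$ and that, in some scenario, $f(j)\ge f(q)-\sigma$ for all sites $j$. Then every equation of $\Phi$ holds at $x$ with error at most $\Lambda\sigma$, and*

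$$|\Delta|\le\Lambda\sigma,\qquad |\xi_{i_0}+\xi_{i_1}-c^*\rho x_*|\le\Lambda\sigma.$$

**Proof.** Write $O(\sigma)$ for a quantity whose absolute value is at most $\sigma$ times a number that is computable in polynomial time and independent of $\eta$. The only coefficients in Lemma 3 that depend on $\eta$ are the $\lambda_j$. Equation (3) bounds them uniformly for $\eta\le1$.

By (9a), $\Delta=O(\sigma)$. By (9b), each $R_j$ is bounded above by $O(\sigma)$. Equation (6) then gives $R_j=O(\sigma)$ for all $j$.

A linear form in $\xi$ that vanishes on all balanced vectors is a linear combination of the $R_j$, and Gaussian elimination finds its coefficients. Consequently the following forms are $O(\sigma)$:

- the residuals of the linear equations of $\Phi$;
- the residual of Equation (11);
- the forms $\hat P_r-P_r$, $\hat Q_r-Q_r$ and $\omega_k-y_b/2$.

Since $|t_k|\le1$, the right sides of (9c) and (9d) differ from the expressions in (10) by $O(\sigma)$. Thus each $E_k$ and $E'_k$ is bounded below by a quantity $O(\sigma)$, and their sum is bounded above by one. Each of them is therefore $O(\sigma)$. Equation (8) now bounds the residuals of the product equations. ■

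We make the gain of a probe doubly exponentially small by repeated squaring. This is the device that Schaefer and Štefankovič (2017) use to pass from equations to strict inequalities. Here it must work even though the squaring equations themselves hold only approximately.

Given a product system $\Psi$ and an integer $T\ge1$, form $\Phi$ by adding variables $\zeta_0\in[1/4,1/4]$ and $\zeta_1,\dots,\zeta_T\in[0,1/4]$, with the equations $\zeta_i\zeta_i=\zeta_{i+1}$. Their exact solution is $\bar\zeta_i=4^{-2^i}$. Apply the construction with $x_*=\zeta_T$, any $\mu\ge1$, and $\eta=1/(16\Lambda)$.

**Lemma 5.** *In the resulting network:*

*i) if $\Psi$ has a solution, every probe is indispensable;*

*ii) in any scenario in which a probe is optimal, $\zeta_T\le2\bar\zeta_T$, and every equation of $\Psi$ holds with error at most $\bar\zeta_T$. If in addition $q$ is not optimal, then $\zeta_T>0$.*

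**Proof.** i) Extend the solution to $\Phi$, and define $\xi$ and $t$ as in the proof of Theorem 1. By Lemma 3, all sites other than probes tie with $q$. Give one probe $j$ surcharge 0 and the other probes surcharge $\delta$. Equations (11) and (12) give

$$f(q)-f(j)=2\eta c^*\rho\bar\zeta_T>0,$$

and the other probes are strictly worse than $j$. By Lemma 1, $j$ is the only optimal vertex.

ii) Let the probe $j$ be optimal, and put $\sigma=f(q)-f(j)\ge0$. Lemma 4 applies with this $\sigma$. By Equation (12),

$$\sigma\le2\eta(\zeta_T+\Lambda\sigma)+3\eta\Lambda\sigma=2\eta\zeta_T+\tfrac5{16}\sigma .$$

Hence $\sigma\le4\eta\zeta_T$, that is, $\Lambda\sigma\le\zeta_T/4$. In particular, $\sigma>0$ implies $\zeta_T>0$.

We claim that $\zeta_i\le\bar\zeta_i+2\Lambda\sigma$ for all $i$. This holds for $i=0$. Since $0\le\zeta_i+\bar\zeta_i\le1/2$, the induction step is

$$\zeta_{i+1}-\bar\zeta_{i+1}\le(\zeta_i-\bar\zeta_i)(\zeta_i+\bar\zeta_i)+\Lambda\sigma\le2\Lambda\sigma.$$

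Thus $\zeta_T\le\bar\zeta_T+\zeta_T/2$, and so $\zeta_T\le2\bar\zeta_T$. All errors are at most $\Lambda\sigma\le\bar\zeta_T/2$. ■

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Given a narrow apex network with interval weights and lengths, and a set $U$ of at most $n^\varepsilon$ of its $n$ vertices, it is $\exists\mathbb R$-hard to distinguish case (a) from case (b):*

*(a) at least $n-n^\varepsilon$ vertices outside $U$ are indispensable;*

*(b) every weak vertex lies in $U$, so that $U$ is unionwise permanent.*

**Proof.** Let $\Psi$ be a system as in Fact A, with $p\ge2$ variables and $s$ equations. Let $g$ be the sum of the squares of its residuals. This polynomial has degree at most four and integer coefficients of absolute value $O(s)$.

Apply Fact B to $g$ on $[1/2,2]^p$. It lets us choose $T$, polynomial in $p+s$, such that the minimum of $g$ is either zero or greater than $s\bar\zeta_T^{\,2}$.

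Use the network of Lemma 5. Its number of vertices other than probes is at most some $n_1=O(p+s+T)$ that does not depend on $\mu$. Take $\mu=n_1^{\lceil1/\varepsilon\rceil}$, and let $U$ be the set of sites other than probes. Then $|U|\le n_1\le n^\varepsilon$ and $\mu\ge n-n^\varepsilon$. The reduction takes polynomial time.

If $\Psi$ has a solution, Lemma 5 i) gives case (a). Otherwise no probe is ever optimal, since Lemma 5 ii) would give a point with $g\le s\bar\zeta_T^{\,2}$. Lemma 1 then gives case (b). ■

**Corollary 3.** *On narrow apex networks with interval weights and lengths, deciding whether a given vertex set is unionwise permanent is $\forall\mathbb R$-complete. Each of the following tasks is $\exists\mathbb R$-hard on these networks:*

*i) approximating the minimum size of a unionwise permanent solution within $n^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$;*

*ii) finding a unionwise permanent solution that is minimal under inclusion;*

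*iii) deciding whether the region of a given vertex has positive volume.*

**Proof.** With the distance variables of Theorem 2, condition (2) is an existential statement over the reals. Together with Theorem 4, this gives the completeness claim. For i), apply Theorem 4 with $\varepsilon/2$.

For ii) and iii), consider a probe. In case (a) it belongs to every unionwise permanent solution, and its region has positive volume. In case (b) its region is empty, so it belongs to no minimal solution. ■

The same construction gives a lower bound that needs no complexity assumption.

**Theorem 5.** *For every $T\ge1$ there is a narrow apex network with interval weights and lengths, with $O(T)$ vertices and encoding length $T^{O(1)}$, that has a vertex set $U$ with the following properties:*

*i) $U$ is not unionwise permanent;*

*ii) the scenarios in which no vertex of $U$ is optimal occupy a fraction of at most $8\cdot4^{-2^T}$ of $H$;*

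*iii) every rational scenario of this kind has a weight whose denominator is at least $2^{2^T}$.*

*Consequently, the factor $2^{O(k)}$ in Theorem 3 cannot be replaced by $2^{o(k)}$.*

**Proof.** Apply Lemma 5 with $\Psi$ empty and $\mu=1$. Let $U$ consist of all sites except the probe. The probe is indispensable, which proves i).

If no vertex of $U$ is optimal, then the probe is optimal and $q$ is not. Hence $0<\zeta_T\le2\cdot4^{-2^T}$. By Step 7, one deviation $\xi_i$ is a nonzero multiple of $\zeta_T$, and its interval corresponds to $\zeta_T\in[0,1/4]$. This proves ii).

That interval lies in $[-\delta,\delta]$, so the multiplier has absolute value at most $4\delta\le1$. Thus $0<|w_i-1|\le2^{-2^T}$, which proves iii). The last assertion follows because $|U|=O(T)$. ■

## 5. Conclusions

On a tree, uncertainty in the edge lengths has no effect on the regions of optimality. After one vertex is added, arbitrarily small uncertainty in weights and lengths suffices to express any bounded system of polynomial equations. In that setting, weak vertices cannot be found by examining rational scenarios alone. Unless $\mathrm{NP}=\exists\mathbb R$, they have no certificates that can be checked in polynomial time. The smallest unionwise permanent solution, which on a tree is obtained by trimming leaves, cannot be approximated within $n^{1-\varepsilon}$ in polynomial time unless $\mathrm P=\exists\mathbb R$. An efficient extension to networks with cycles must therefore keep the lengths fixed, restrict the instances further, or relax exact optimality.

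Our networks have many cycles through a single vertex, and their data are rationals with polynomially many bits. We do not know whether $\exists\mathbb R$-hardness persists on outerplanar networks, or with data written in unary. We also leave open whether a permanent vertex of an apex network can be recognized in polynomial time.
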